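# Critical Rényi Indices for the Area Law of Dense Image Classes Decided by Shallow and Deep Local Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of a local neural network, read as a wave function, obeys the entanglement area law. A classifier also applies a threshold to this output. We determine which Rényi area laws survive the threshold for classes that contain a constant fraction of all $L\times L$ binary images. The weights have unrestricted precision, and no classification margin is assumed. For shallow local networks with $D$ pooled features and a fixed number of polynomial tests of fixed degree, the area law is guaranteed exactly for Rényi indices $\alpha\ge D/(D+1)$. Below this index we find the optimal volume-law coefficient, and Gaussian random weights attain it. For linear tests the critical index is $1/2$. For local deep Boltzmann machines even the von Neumann area law fails. We construct one, with two hidden layers, boundedly many neurons per pixel and weights of size $O(L^2)$, that accepts about half of all images and whose class has entropy $\Omega(L^2/\log^5L)$ across a cut of length $L$.

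## I. Introduction

The entanglement area law is a main reason why many-body states can have short descriptions [1]. Soon after neural networks were proposed as variational wave functions [2], Deng, Li and Das Sarma proved it for short-range restricted Boltzmann machines [3]. Jia, Wei, Wu, Guo and Guo extended it to local quasi-product states and local deep Boltzmann machines (DBMs), for all Rényi entropies [4].

The same language applies to image classification. Zhang regarded the indicator function of an image class as a wave function and argued that natural classes obey an area law [5]. Ref. [4] states such a law for "locally smooth" classes and proposes it as a necessary property of efficiently solvable problems. Huang observed that it is not sufficient [6]. Related measures have been studied for data sets [7].

There is a step between these two subjects. The theorems on local networks concern the output of the network, whereas the indicator of a class is obtained by thresholding that output. The familiar volume-law examples do not address this step. They use long-range connections [3], depth that grows with the image [8], or exponentially many parameters [5]. Paul's entanglement bound for networks with few nonlinearities assumes analyticity, which excludes a threshold [9]; see also Ref. [10].

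Here we determine how much of the area law survives the threshold. We consider classes whose density among all images is bounded below, since sparse classes violate the law for an elementary reason (Example 2). The range of the network and the size of its readout are fixed, and its weights are arbitrary real numbers.

| Classifier | Area law guaranteed exactly for | Entropy attained otherwise |
|---|---|---|
| Shallow, piecewise linear readout | $\alpha\ge 1/2$ | $\Omega(L^2)$ |
| Shallow, $D$ features, polynomial readout | $\alpha\ge D/(D+1)$ | $\Omega(L^2)$, optimal coefficient |
| Local DBM | $\alpha>1$ | $\Omega(L^2/\log^5L)$ |

The last row is the main construction. It starts from two known facts. A polynomial of degree about $\sqrt n$ computes parity on most $n$-bit inputs [11], and Alman and Williams used such polynomials to lower the rank of the Walsh–Hadamard matrix by changing few entries [12]. Low rank across one cut does not give a local network, which needs low rank across every cut. We reduce the degree at all length scales at once and realize the result by a local machine.

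Sec. II treats shallow classifiers, Sec. III treats deep ones, and Sec. IV discusses the limits of the results.

## II. Area-law entanglement of shallow local classifiers

### A. Notion of target states and pooled classifiers

An image $I$ assigns a bit to each of the $N=L^2$ sites of a square grid. A nonempty target set $\mathcal T$ has density $\delta=|\mathcal T|/2^N$ and defines the state
$$|\psi_{\mathcal T}\rangle=|\mathcal T|^{-1/2}\sum_{I\in\mathcal T}|I\rangle .$$
For a region $A$, let $\rho_A$ be the reduced state and let $S_\alpha(A)=(1-\alpha)^{-1}\log\operatorname{Tr}\rho_A^\alpha$, with the usual limits at $\alpha=0,1,\infty$. The symbol $\log$ denotes the binary logarithm. Recall that $S_\alpha$ is nonincreasing in $\alpha$.

Let $M$ be the $0/1$ matrix of $\mathcal T$, with rows indexed by configurations of $A$ and columns by those of $A^c$. Then $\rho_A=MM^{\mathsf T}/(\delta2^N)$.

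We write $\mathrm{Vol}(A)=|A|$, and $\mathrm{Area}(A)$ for the number of grid edges leaving $A$. These satisfy
$$\min(|A|,|A^c|)\le\mathrm{Area}(A)^2.\tag{1}$$
This is clear if $\mathrm{Area}(A)\ge L$. Otherwise some row and some column are uncut, so all uncut rows and columns lie on the same side. The other side is confined to the intersections of cut rows with cut columns.

A *pooled classifier* consists of a feature vector and a decision region $\Omega\subset\mathbb R^D$:
$$F(I)=\sum_jF_j(I_{\mathcal C_j})\in\mathbb R^D,\qquad \mathcal T=\{I:F(I)\in\Omega\}.$$
Each cluster $\mathcal C_j$ has diameter at most $R$, and the functions $F_j$ are arbitrary. The region $\Omega$ is a Boolean combination of $t$ polynomial inequalities of degree at most $q$. The readout is *piecewise linear* if $q=1$.

**Example 1.** Let $\Psi=\prod_j\Phi_j(\mathcal C_j)$ be a nowhere vanishing local quasi-product state [4]. The test $|\Psi(I)|>\theta$ is a pooled classifier with $F=\ln|\Psi|$ and $D=t=q=1$. A convolutional network with bounded receptive field, global average pooling and a ReLU head of fixed size is a pooled classifier with piecewise linear readout.

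**Example 2.** For even $L$, pair each pixel $x_i$ of the left half with its mirror pixel $y_i$. The choice $F=\sum_i2^i(x_i-y_i)$, $\Omega=\{0\}$ accepts exactly the symmetric images. The left half has $S_\alpha=N/2=\log(1/\delta)$ for every $\alpha$. An area law must therefore include a term that depends on the density.

### B. Entanglement area law at and above the critical index

Define
$$s_D(\alpha)=\begin{cases}1-\dfrac{\alpha}{D(1-\alpha)},&0\le\alpha<\dfrac D{D+1},\\[2mm]0,&\alpha\ge\dfrac D{D+1}.\end{cases}$$

**Theorem 1.** For every pooled classifier with nonempty target set, every region $A$ and every $\alpha\ge0$,
$$S_\alpha(A)\le s_D(\alpha)\,\mathrm{Vol}(A)+\zeta\,\mathrm{Area}(A)+D\log(1/\delta),$$
where $\zeta$ depends only on $R,D,t,q$.

We use an entropy version of the sampling argument behind Haussler's packing lemma [13].

**Lemma 1.** Suppose that the rows of a $0/1$ matrix $M$, restricted to any $m$ columns (repetitions allowed), take at most $r$ distinct values. Then some real matrix of rank at most $r$ has mean squared entrywise distance at most $(\log r)/m$ from $M$.

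*Proof.* Choose a row $x$ and columns $y_1,\dots,y_m$ uniformly and independently, and put $Z_k=M(x,y_k)$. Given the columns, the vector $(Z_1,\dots,Z_m)$ has entropy at most $\log r$. By the chain rule, for some $k$,
$$H(Z_k\mid Z_1,\dots,Z_{k-1},y_1,\dots,y_k)\le(\log r)/m .$$
Fix values of $y_1,\dots,y_{k-1}$ for which this inequality still holds. Group the rows by their entries in these columns, and replace each row by the mean of its group. There are at most $r$ groups. The mean squared error is the average conditional variance of $Z_k$, and the variance of a bit is at most its entropy. ∎

*Proof of Theorem 1.* By symmetry assume $1\le n=|A|\le N/2$. Let $b$ be the number of pixels in clusters that meet both $A$ and $A^c$. Each such pixel is within distance $R$ of a cut edge, so $b=O(\mathrm{Area}(A))$.

Fixing these pixels, as in Ref. [4], divides $M$ into $2^b$ blocks. Within a block the feature vector has the form $u(x)+w(y)$, so the entries are $\mathbf 1_\Omega(u(x)+w(y))$.

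The entries of row $x$ in $m$ given columns are determined by the signs of $mt$ polynomials at the point $u(x)\in\mathbb R^D$. For fixed $D$ and $q$, any $k$ polynomials of degree at most $q$ on $\mathbb R^D$ realize $O(k^D)$ sign vectors [14]. Lemma 1 therefore applies to each block with $r=Bm^D$, for an integer $B=B(D,t,q)\ge2$. Adding the blocks gives a matrix $M_m$ with
$$\operatorname{rank}M_m\le2^bBm^D,\qquad 2^{-N}\|M-M_m\|_F^2\le\frac{\log(Bm^D)}m.\tag{2}$$

Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\rho_A$, and put $r_j=2^bB\,2^{jD}$. The Eckart–Young theorem, applied to (2) with $m=2^j$, gives
$$\sum_{i>r_j}p_i\le C(j+1)2^{-j}/\delta .$$

Let $0<\alpha\le D/(D+1)$. By concavity, $k$ eigenvalues of total weight $\tau$ contribute at most $k^{1-\alpha}\tau^\alpha$ to $\operatorname{Tr}\rho_A^\alpha$. Apply this to the first $r_0$ eigenvalues and to each group $r_j<i\le r_{j+1}$. Only groups with $j\le n/D$ occur, so
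$$\operatorname{Tr}\rho_A^\alpha\le C'\,2^{b(1-\alpha)}\delta^{-\alpha}\sum_{0\le j\le n/D}(j+1)\,2^{j[D(1-\alpha)-\alpha]}.$$
The expression in square brackets is nonnegative, so the sum is at most $(n+1)^22^{n(1-\alpha)s_D(\alpha)}$. Since $\alpha/(1-\alpha)\le D$ and $1/(1-\alpha)\le D+1$, we obtain
$$S_\alpha(A)\le s_D(\alpha)\,n+b+D\log(1/\delta)+O(\log(n+1)).\tag{3}$$
This is trivial at $\alpha=0$ and extends to $\alpha>D/(D+1)$ by monotonicity. By (1), the last term is $O(\mathrm{Area}(A))$. ∎

If the decision boundary is piecewise flat, the number of features no longer affects the index.

**Theorem 2.** For every pooled classifier with piecewise linear readout and nonempty target set, every region $A$ and every $\alpha\ge1/2$,
$$S_\alpha(A)\le\zeta\,\mathrm{Area}(A)+\log(1/\delta),$$
where $\zeta$ depends only on $R$ and $t$.

*Proof.* We use the classical logarithmic bound for triangular matrices [15], in its dyadic form. Keep the blocks of the previous proof, and consider one linear inequality or its negation.

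After sorting the rows of a block, the rows that satisfy it in a given column form an initial or final segment. Such a segment is a disjoint union of at most $n+1$ dyadic intervals, and each row lies in at most $n+1$ dyadic intervals. Hence the indicator of the inequality is an inner product of a vector depending on the row and a vector depending on the column, both of squared length at most $n+1$.

Taking tensor products, a conjunction of $t$ inequalities has such a representation with squared lengths at most $(n+1)^t$. Its trace norm on a block with $2^{N-b}$ entries is therefore at most $(n+1)^t2^{(N-b)/2}$. The region $\Omega$ is a disjoint union of at most $2^t$ conjunctions. Summing over these and over the blocks gives $\|M\|_1\le(2n+2)^t2^{(N+b)/2}$. Thus
$$S_{1/2}(A)=2\log\frac{\|M\|_1}{\|M\|_F}\le b+2t\log(2n+2)+\log(1/\delta).$$
Eq. (1) and monotonicity finish the proof. ∎

### C. Entanglement volume law below the critical index

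Both indices are optimal, and so is the coefficient $s_D$. Write $z=(z',z_D)\in\mathbb R^{D-1}\times\mathbb R$, and take
$$F(I)=\frac1{\sqrt N}\sum_i(2I_i-1)\,g_i,\qquad\Omega=\{z:z_D\ge|z'|^2\},\tag{4}$$
where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^D$. For $D=1$ this is a random perceptron. In this subsection all constants depend only on $D$.

**Theorem 3.** Fix $D$, and let $A$ be any region with $\mathrm{Vol}(A)\le N/(30D)$, chosen independently of the weights. With probability $1-o(1)$ as $L\to\infty$, the classifier (4) has density bounded below by a positive constant and satisfies
$$S_\alpha(A)=s_D(\alpha)\,\mathrm{Vol}(A)+O(\log N)\qquad\text{for all }\alpha\ge0.$$

The main estimate is a Fourier bound of the kind used for Euclidean distance matrices [16].

**Lemma 2.** There are a bounded set $\mathcal W\subset\mathbb R^D$ and a constant $c>0$ with the following property. Let the points $u_j$ lie in the ball of radius $\sqrt{8D}$ and have mutual distances at least $h$. For real numbers $a_j$ with $\sum_ja_j=0$,
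$$\int_{\mathcal W}\Big|\sum_ja_j\mathbf 1_\Omega(u_j+w)\Big|^2dw\ge c\,h\sum_ja_j^2 .$$

*Proof.* Put $v_j=(u_j',\,u_{j,D}-|u_j'|^2)$. These points are bounded and have mutual distances at least $c'h$. The substitution $\tau=w_D-|w'|^2$ preserves volume, and
$$\mathbf 1_\Omega(u_j+w)=\mathbf 1[\tau+\theta\cdot v_j\ge0],\qquad\theta=(-2w',1).$$
Let $\mathcal W=\{|w'|\le1,\ |\tau|\le R_1\}$, where the constant $R_1$ exceeds all possible values of $|\theta\cdot v_j|$. Since $\sum_ja_j=0$, the integrand vanishes for $|w'|\le1$ and $|\tau|>R_1$.

Put $\hat a(\xi)=\sum_ja_je^{\mathrm i\xi\cdot v_j}$. Apply Plancherel's theorem in $\tau$, with dual variable $\lambda$, and substitute $\xi=\lambda\theta$. The integral becomes
$$\frac1{2^D\pi}\int_{|\xi'|\le2|\xi_D|}\frac{|\hat a(\xi)|^2}{|\xi_D|^{D+1}}\,d\xi .\tag{5}$$

For any $\Lambda>0$, this cone contains the ball of radius $\Lambda$ about $\xi_0=(0,2\Lambda)$, on which $|\xi_D|\le3\Lambda$. Fix a nonzero smooth function $0\le\varphi\le1$ supported in the unit ball. Then
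$$\int|\hat a(\xi)|^2\varphi\Big(\frac{\xi-\xi_0}\Lambda\Big)d\xi=\Lambda^D\sum_{j,k}a_ja_k\,e^{\mathrm i\xi_0\cdot(v_j-v_k)}\hat\varphi\big(\Lambda(v_j-v_k)\big).$$
Take $\Lambda=C/h$ with $C$ large. The separation of the points and the rapid decay of $\hat\varphi$ give $\sum_{k\ne j}|\hat\varphi(\Lambda(v_j-v_k))|\le\hat\varphi(0)/2$ for every $j$. The last display is then at least $\frac12\Lambda^D\hat\varphi(0)\sum_ja_j^2$. Hence (5) is at least a constant times $\Lambda^{-1}\sum_ja_j^2$. ∎

*Proof of Theorem 3.* Put $n=|A|$ and $F=u(x)+w(y)$, where $x$ and $y$ are the configurations of $A$ and $A^c$. With probability $1-o(1)$ we have $\sum_i|g_i|^2\le2DN$. In that case $|F|\le\sqrt{2DN}$ on all images, and at least three quarters of the $x$ satisfy $|u(x)|\le\sqrt{8D}$.

*Features inside $A$.* Put $h=2^{-n/D}/N$. For $x\ne x'$, the coordinates of $u(x)-u(x')$ are independent Gaussians of variance at least $4/N$. Thus
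$$\Pr[|u(x)-u(x')|\le h]\le(h\sqrt N)^D=2^{-n}N^{-D/2}.$$
The expected fraction of $x$ that have such a neighbour is $o(1)$. With probability $1-o(1)$ there is therefore a set $X$ of at least $2^{n-1}$ configurations whose features satisfy the hypotheses of Lemma 2.

*Features outside $A$.* For uniform $y$, the characteristic function of $w(y)$ is $\chi(\xi)=\prod_{i\notin A}\cos(\xi\cdot g_i/\sqrt N)$. Put $\nu=1-n/N\ge29/30$. Averaging over the weights gives
$$\mathbb E\chi(\xi)=e^{-\nu|\xi|^2/2},\qquad\mathbb E\chi(\xi)^2=\Big(\frac{1+e^{-2|\xi|^2/N}}2\Big)^{N-n}.$$
So the variance of $\chi(\xi)$ tends to zero for each fixed $\xi$. Moreover $\mathbb E|\chi(\xi)|\le e^{-|\xi|^2/5}$ when $|\xi|^2\le N$, and $\mathbb E|\chi(\xi)|\le2^{-N/3}$ otherwise.

Put $\varepsilon=2^{-N/(10D)}$, and let $f$ be the density of $w(y)+\varepsilon Z$, where $Z$ is an independent standard Gaussian vector. In the Fourier inversion formula for $f$, the range $|\xi|^2>N$ has expected absolute contribution $O(2^{-N/3}\varepsilon^{-D})=o(1)$. Dominated convergence applies to the remaining range. Hence, with probability $1-o(1)$, the function $f$ is uniformly $o(1)$-close to the centred Gaussian density of covariance $\nu\mathbb 1$. In particular it is bounded above everywhere, and bounded below on any prescribed bounded set.

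Adding $\varepsilon Z$ changes $\mathbf 1_\Omega(u(x)+w(y))$ with probability at most $N^{O(1)}\varepsilon$. Indeed, $|Z|>N$ has probability at most $\varepsilon$. If $|Z|\le N$, a change forces the perturbed point to lie within $N\varepsilon$ of the part of $\partial\Omega$ inside the ball of radius $N$. That neighbourhood has volume $N^{O(1)}\varepsilon$, and $f$ is bounded.

For $x\in X$, the set $\Omega-u(x)$ contains a unit ball at bounded distance from the origin. So each such $x$ is accepted for a constant fraction of the $y$, and $\delta\ge c$. The upper bound on $S_\alpha$ now follows from (3) with $b=0$.

*The spectrum.* Let $\Gamma(x,x')=\mathbb E_y[M(x,y)M(x',y)]$, so that $\rho_A=\Gamma/(2^n\delta)$. Replacing $w(y)$ by $w(y)+\varepsilon Z$ changes $\Gamma$ in operator norm by at most $2^nN^{O(1)}\varepsilon$. This is $o(h)$, because $2^n\varepsilon/h\le N2^{-N/(30D)}$.

By Lemma 2, the quadratic form of $\Gamma$ is at least $ch$ on unit vectors that are supported on $X$ and sum to zero. By the min-max principle, $\rho_A$ has at least $2^{n-1}-1$ eigenvalues of size at least $ch2^{-n}$. For $n\ge2$ and $\alpha<D/(D+1)$ this gives
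$$\operatorname{Tr}\rho_A^\alpha\ge2^{n-2}\big(c\,2^{-n(1+1/D)}/N\big)^\alpha,$$
which is the required lower bound. In the other cases $S_\alpha\ge0$ suffices. ∎

A square $A$ of side $\lfloor L/\sqrt{30D}\rfloor$ thus has $S_\alpha(A)=\Omega(L^2)$ for each fixed $\alpha<D/(D+1)$. The case $D=1$ shows that the index in Theorem 2 is also optimal.

## III. Entanglement features of deep local classifiers

A DBM with binary hidden layers $\mathbf h$ and $\mathbf g$, and with zero visible biases, has amplitude
$$\Psi(I)=\sum_{\mathbf h,\mathbf g}\exp\Big[\sum_kb'_kg_k+\sum_jh_j\Big(b_j+\sum_iW_{ij}I_i+\sum_kW'_{kj}g_k\Big)\Big].$$
We call it *local* if each site carries a bounded number of neurons and connections join only equal or adjacent sites.

In a *deep local classifier* all parameters are real, except that one deep neuron $\sigma$, the label, has bias $\mathrm i\pi$. Then $\Psi=Z_0-Z_1$, where $Z_\sigma(I)$ is an ordinary partition function with the label clamped. The target set $\mathcal T=\{I:\Psi(I)>0\}$ consists of the images for which label $0$ is the more probable one.

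### A. Entanglement area law

The amplitude $\Psi$ obeys the area law for every $\alpha$ [4]. For the target state, the indices $\alpha>1$ are controlled by the density alone. Its squared overlap with the product state $|+\rangle^{\otimes N}$ is $\delta$, so the largest eigenvalue of $\rho_A$ is at least $\delta$. Hence every target set satisfies
$$S_\alpha(A)\le\frac\alpha{\alpha-1}\log(1/\delta)\qquad(\alpha>1).$$
We now show that locality does not extend this range.

### B. Entanglement volume law up to logarithms

**Theorem 4.** For all sufficiently large even $L$ there is a deep local classifier with the following properties. The number of neurons per site is bounded by an absolute constant, and all weights and biases have size $O(L^2)$. The target set has density $\frac12+o(1)$. For the left half $A$ of the image,
$$S_\alpha(A)\ge c\,\frac{L^2}{\log^5L}\qquad\text{for all }0\le\alpha\le1,$$
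where $c>0$ is an absolute constant.

*Proof.* The classifier reads $n=4^J$ pixels $x_i$ in the left half and their mirror pixels $y_i$ in the right half, and ignores the others. We arrange that $\Psi$ has the sign $(-1)^{x\cdot y}$ on almost all images.

**Step 1. A polynomial of low degree at every scale.** Place the indices $i$ at the leaves of a complete $4$-ary tree of height $J$. Identify a node $Q$ of height $j$ with the set of its $4^j$ leaves, and put $s_Q=\sum_{i\in Q}x_iy_i$. Define the integers
$$\kappa=\lceil\sqrt J\rceil,\qquad K_j=2\kappa2^j,\qquad a_j=\max(0,\,4^{j-1}-\kappa2^j),\qquad c_j=a_j-4a_{j-1}\quad(j\ge1).$$
Since $a_j/4^j=\max(0,\frac14-\kappa2^{-j})$, we have $a_0=0$ and $0\le c_j\le\kappa2^j$. Also $a_J$ is even for $J\ge2$.

Call an image *typical* if $0\le s_Q-a_j\le K_j$ at every node $Q$, where $j$ is the height of $Q$. This condition always holds at a leaf. At an internal node it holds whenever $|s_Q-4^{j-1}|\le\kappa2^j$. By Hoeffding's inequality, the latter fails for a uniform image with probability at most $2e^{-2J}$. There are fewer than $4^J/3$ internal nodes, so the fraction of atypical images is at most $(4/e^2)^J=o(1)$.

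For a leaf put $P_i(z)=1-z\,x_iy_i$. For a node of height $j\ge1$ with children $Q_1,\dots,Q_4$ put
$$P_Q(z)=\Big[(1-z)^{-c_j}\prod_{r=1}^4P_{Q_r}(z)\Big]_{\le K_j},\tag{6}$$
where the bracket truncates the power series after degree $K_j$.

On a typical image, $P_Q(z)=(1-z)^{s_Q-a_j}$. This is clear for leaves. If it holds for the children, the series inside the bracket is $(1-z)^{s_Q-a_j}$. That is a polynomial of degree at most $K_j$, so the truncation does nothing. Therefore
$$G(x,y):=P_{\rm root}(2)=(-1)^{x\cdot y}\qquad\text{on typical images.}\tag{7}$$

Let $\omega_j(k)$ be $2^k$ times the coefficient of $z^k$ in $(1-z)^{-c_j}$. Expanding (6) gives, for every image,
$$G(x,y)=\sum_{S,\,(k_Q)}(-2)^{|S|}\prod_{i\in S}x_iy_i\prod_Q\omega_{j(Q)}(k_Q).\tag{8}$$
Here $S$ is a set of leaves, $j(Q)$ is the height of $Q$, and each internal node carries an integer $k_Q\ge0$, with $k_Q=0$ if $c_{j(Q)}=0$. The sum is restricted by the *load constraints*
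$$t_Q:=|S\cap Q|+\sum_{Q'\subseteq Q}k_{Q'}\le K_{j(Q)}\qquad\text{for all }Q.\tag{9}$$
Every factor $\omega_j(k)$ that occurs is an integer between $1$ and $2^{3K_j}$.

**Step 2. Short names for the sets $S$.** The two halves of the machine must use the same set $S$ in (8). Call a set $S\subseteq Q$ *light* if $|S\cap Q'|\le K_{j(Q')}$ for all nodes $Q'\subseteq Q$. The constraints (9) imply that $S$ is light. A node of height $j$ has at most $(4^j+1)^{K_j}\le2^{(2j+1)K_j}$ light subsets.

We assign distinct binary names to the light subsets of each node. At a leaf $i$ the name is the bit $\mathbf 1[i\in S]$. At height $j\ge1$, concatenate the names at the four children and multiply by a matrix $R_j$ over $\mathbb F_2$ with
$$\ell_j=2(2j+1)K_j$$
rows. By induction, distinct light sets give distinct concatenations. A uniformly random matrix identifies two given distinct vectors with probability $2^{-\ell_j}$, and there are fewer than $2^{\ell_j}$ pairs. So some choice of $R_j$ keeps all the names distinct.

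**Step 3. A planar layout.** We realize (8) as a weighted sum over auxiliary bits, with boundedly many bits per site. The bits obey constraints, each involving at most three bits at one site and its neighbours. Gates are such constraints. Wires are chains of equality constraints, and they may cross because a site can hold several bits.

We use two elementary layouts.

- A circuit of size $g$ and fan-in two fits in a square of side $O(g)$. Give each input and gate its own row and column, broadcast its value along its row, and collect the inputs of a gate along its column.
- Multiplication by a fixed $\ell\times\ell'$ binary matrix fits in a square of side $O(\ell+\ell')$. Run the inputs along columns and the partial sums along rows.

For the left half we build one square box per node, following the recursive layout method of Ref. [17]. The box of $Q$ outputs, on its right edge, the name of $S\cap Q$, the load $t_Q$ in binary, and the parity of $|S\cap Q|$.

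A leaf box contains the pixel $x_i$ and a free bit $e_i=\mathbf 1[i\in S]$, subject to $e_i\le x_i$. The value $e_i=1$ has weight $2$.

A box of height $j\ge1$ contains its four child boxes in a $2\times2$ array, a multiplier for $R_j$, and a counter. The counter holds $k_Q$ as $O(\log K_j)$ free bits, forced to zero if $c_j=0$. It adds $k_Q$ to the four incoming loads, enforces (9), and adds the four parities modulo two. It also decodes $k_Q$ into the bits $\mathbf 1[k_Q=k]$ for the permitted values $k\le K_j$. The $k$th of these bits has weight $\omega_j(k)$ when it equals one. The counter has $O(K_j)$ gates.

The multiplier and the counter fit in a square of side $O(\ell_j)$. The $O(\ell_j)$ wires that join them to the child boxes receive their own horizontal and vertical tracks, in channels of width $O(\ell_j)$. The side lengths of the boxes therefore obey $L_j\le2L_{j-1}+O(\ell_j)$, with $L_0=O(1)$. Since $\ell_j=O(\kappa j2^j)$,
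$$L_J=O\Big(2^J\kappa\sum_{j\le J}j\Big)\le C\,2^JJ^{5/2}.$$
Take the largest $J$ for which the right side is at most $L/2$. Then
$$n=4^J=\Theta(L^2/\log^5L).\tag{10}$$

Place the root box against the middle line, and place its mirror image on the other side. In the mirror copy, force all $k_Q$ to zero and remove all weights. This copy selects a light set $S'$ with $y_i=1$ for all $i\in S'$, and computes its name. The two root names face each other across the middle line, and we constrain them to agree bit by bit. By Step 2 this is equivalent to $S=S'$.

Finally, let $\sigma$ be the parity output of the left root box, with weight $(-1)^\sigma$. All bits are determined by $S$, $S'$ and the $k_Q$. The weighted sum over assignments satisfying every constraint is therefore exactly (8).

**Step 4. The Boltzmann machine.** Make the auxiliary bits deep neurons, and implement their weights as biases. The bias of $\sigma$ is $\mathrm i\pi$. The other biases are nonnegative, and their sum is at most
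$$n\ln2+\sum_{j=1}^J4^{J-j}\,O(K_j^2)=O(nJ^2)=O(L^2).$$

For each constraint and each pattern $p$ that it allows, add one neuron to the first hidden layer. Choose its parameters so that summing over it gives the factor $1+e^{\beta(1-2d_p)}$, where $d_p$ is the Hamming distance of the constrained bits from $p$. This is possible with real local weights of size $O(\beta)$, because $d_p$ is an affine function of those bits. The neurons of one constraint together contribute
$$e^\beta\big(\mathbf 1[\text{the constraint holds}]+O(e^{-\beta})\big).$$

There are $m=O(L^2)$ constraints and $O(L^2)$ deep neurons. For $\beta\ge L^2$ it follows that, uniformly over images,
$$|e^{-\beta m}\Psi-G|\le e^{O(L^2)-\beta}.$$
Choose $\beta=O(L^2)$ so that this is less than $1/2$. By (7), a typical image then belongs to $\mathcal T$ exactly when $x\cdot y$ is even. In particular $\delta=\frac12+o(1)$.

**Step 5. The entropy.** The ignored pixels are in a product state and can be removed. Let $\mathcal T_0=\{(x,y):x\cdot y\text{ is even}\}$. Its matrix is $(E+H)/2$, where $E$ is the all-ones matrix and $H_{xy}=(-1)^{x\cdot y}$.

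All singular values of $H$ equal $2^{n/2}$, and $E$ has rank one. By interlacing, at least $2^n-2$ singular values of $(E+H)/2$ equal $2^{n/2}/2$. The corresponding eigenvalues of the reduced state are $(1+o(1))2^{-n-1}$. Thus $\psi_{\mathcal T_0}$ has von Neumann entropy $(\frac12+o(1))n$.

The sets $\mathcal T$ and $\mathcal T_0$ differ on an $o(1)$ fraction of images, so their reduced states have trace distance $\epsilon=o(1)$. By the Fannes–Audenaert inequality [18], their entropies differ by at most $\epsilon n+1$. Hence $S_1(A)=(\frac12+o(1))n$. Eq. (10) and monotonicity in $\alpha$ complete the proof. ∎

The construction has a simple explanation. A patch of side $\ell$ contains about $\ell^2$ pixels, but its contribution to $x\cdot y$ fluctuates only by about $\ell$. Eq. (6) keeps just enough terms to follow this fluctuation. In two dimensions, that amount of information fits through the perimeter of the patch, up to logarithms.

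Steps 1–3 also give a statement about tensor networks. The function $G$ is a projected entangled pair state of bounded bond dimension. On all but an $o(1)$ fraction of configurations, it equals the unnormalized wave function $(-1)^{x\cdot y}$ of $\Theta(L^2/\log^5L)$ maximally entangled pairs across the middle line. This does not conflict with its area law, because the remaining amplitudes can be very large.

## IV. Conclusion and discussion

For dense image classes, we have found the exact range of Rényi indices in which the area laws of Ref. [4] pass from the output of a local network to its decisions. Shallow pooled networks with a readout of fixed size always keep the von Neumann area law. Local deep Boltzmann machines can violate it by nearly the largest possible amount. The theorem of Ref. [4] on locally smooth classes has different hypotheses and is not contradicted. The broader proposal that efficient classification forces an area law fails, even for local machines and balanced classes.

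Three limitations remain. First, the shallow volume law needs high numerical precision. If the local features are integer vectors whose partial sums are polynomially bounded, each block in the proof of Theorem 1 has polynomial rank. Then $S_0(A)=O(\mathrm{Area}(A)+\log N)$.

Second, Theorem 4 falls short of a strict volume law by a factor of $\log^5L$. We do not know whether this factor can be removed.

Third, Theorem 4 does not keep the two label probabilities a constant distance apart. We do not know whether such a margin would restore the von Neumann area law for dense classes decided by deep local classifiers.

## References

[1] J. Eisert, M. Cramer and M. B. Plenio, Rev. Mod. Phys. **82**, 277 (2010).

[2] G. Carleo and M. Troyer, Science **355**, 602 (2017).

[3] D.-L. Deng, X. Li and S. Das Sarma, *Quantum entanglement in neural network states*, Phys. Rev. X **7**, 021021 (2017).

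[4] Z.-A. Jia, L. Wei, Y.-C. Wu, G.-C. Guo and G.-P. Guo, *Entanglement area law for shallow and deep quantum neural network states*, arXiv:1907.11333.

[5] Y.-H. Zhang, *Entanglement entropy of target functions for image classification and convolutional neural network*, arXiv:1710.05520.

[6] Y. Huang, *Provably efficient neural network representation for image classification*, arXiv:1711.04606.

[7] S. Lu, M. Kanász-Nagy, I. Kukuljan and J. I. Cirac, arXiv:2103.06872; Y. Alexander, N. De La Vega, N. Razin and N. Cohen, arXiv:2303.11249.

[8] Y. Levine, O. Sharir, N. Cohen and A. Shashua, *Quantum entanglement in deep learning architectures*, Phys. Rev. Lett. **122**, 065301 (2019).

[9] N. Paul, *Bound on entanglement in neural quantum states*, arXiv:2510.11797.

[10] T. Wang, N. Paul and L. Fu, *Entangling power of neural networks*, arXiv:2608.05293.

[11] J. Aspnes, R. Beigel, M. Furst and S. Rudich, *The expressive power of voting polynomials*, Combinatorica **14**, 135 (1994).

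[12] J. Alman and R. Williams, *Probabilistic rank and matrix rigidity*, Proc. STOC (2017).

[13] D. Haussler, J. Combin. Theory Ser. A **69**, 217 (1995).

[14] H. E. Warren, Trans. Amer. Math. Soc. **133**, 167 (1968); R. Pollack and M.-F. Roy, C. R. Acad. Sci. Paris **316**, 573 (1993).

[15] S. Kwapień and A. Pełczyński, Studia Math. **34**, 43 (1970).

[16] K. Ball, *Eigenvalues of Euclidean distance matrices*, J. Approx. Theory **68**, 74 (1992).

[17] C. E. Leiserson, *Area-efficient graph layouts*, Proc. FOCS (1980); L. G. Valiant, IEEE Trans. Comput. **C-30**, 135 (1981).

[18] K. M. R. Audenaert, J. Phys. A **40**, 8127 (2007).
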